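\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hist}{\mathcal{F}_t}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IDS}{\mathrm{IDS}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A Short Proof of the Regret Bounds for\\ Information-Directed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bounds of Russo and Van Roy for information-directed sampling, with their hypotheses and their constants. The existing proof bounds the information ratio by four arguments, one for each feedback model. We replace them with one. The single-period regret of Thompson sampling is the mean of a centered reward estimate evaluated at the optimal action, and Jensen's inequality bounds that mean in terms of the information gain.

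Each feedback model then requires only a choice of estimate and a sum of squared weights. The trace--rank inequality, the chain rule for mutual information, and the data processing inequality are no longer needed.
\end{abstract}

\section{Introduction}

A decision-maker who learns from the outcomes of her own actions pays for information with regret. Russo and Van Roy \cite{ids} measure the price by the \emph{information ratio}: squared expected regret in one period, divided by the information gained about the optimal action. Their policy, \emph{information-directed sampling} (IDS), minimizes this ratio in every period.

Their main theorem, stated as Propositions 1--5 and Corollary 1 of \cite{ids}, has two parts. The first bounds the expected regret of any policy over $T$ periods by $\sqrt{\overline{\Psi}HT}$, where $\overline{\Psi}$ is the policy's average information ratio and $H$ is the prior entropy of the optimal action. The second bounds the ratio of IDS, and so gives
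\[
\E[\Reg(T,\pi^{\IDS})]\le\sqrt{\lambda HT},\qquad
\lambda=\begin{cases}
|\A|/2 & \text{for any problem with action set }\A,\\
1/2 & \text{under full information},\\
d/2 & \text{for linear bandits in dimension }d,\\
d/(2m^2) & \text{for semi-bandits with $m$ of $d$ independent items}.
\end{cases}
\]
Nearly all of the work lies in the second part, whose proofs are deferred to \cite{ts}. Without it, the first part does not even show that the regret of IDS is sublinear.

In this paper, we prove the whole theorem from first principles and obtain all four values of $\lambda$ from one lemma. Draw an action from the posterior distribution of the optimal action. From its outcome, form an unbiased estimate of the amount by which each action's reward exceeds its posterior mean. The lemma says that the information ratio is at most half the expected sum of squared weights in the estimate for the optimal action. The usual estimates give the sums $|\A|$, $1$, $d$, and $d/m^2$.

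The simplification concerns the second part of the theorem. The first part is a telescoping sum followed by the Cauchy--Schwarz inequality. We include its proof and claim no improvement to that step.

\section{Literature review}

The simplest proof of the full theorem known to us is the original one \cite{ids,ts}. It writes information gain as an average of Kullback--Leibler divergences, and passes to squared differences of conditional means by data processing and Pinsker's inequality. It then compares these differences with regret separately in each model. In the worst case and under full information the comparison is quick, and for either of these cases alone the original proof is about as short as ours. The linear case builds a matrix of conditional means, factors it, and bounds its trace through its singular values. The semi-bandit case needs a further lemma, which splits mutual information across items by the chain rule and applies data processing to each item.

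Later proofs of the linear bound adapt the matrix argument \cite{neu,gouverneur} or recast it as a decoupling inequality \cite{dong,zhang}. Our linear computation is closely related to decoupling. Those arguments still pass through squared differences of means, and they do not give the semi-bandit bound. Our proof uses Hoeffding's lemma where the original uses Pinsker's inequality, which is an even exchange. The saving is that the four comparisons, and the lemmas that support them, disappear.

The closest work is that of Zimmert and Lattimore \cite{zl}, to whom the idea of bounding the information ratio through unbiased estimates is due. They bound the ratio by the stability of mirror descent, and Lattimore and Gy\"orgy \cite{lg} prove a converse. For Shannon entropy, the calculation in \cite{zl} gives $2|\A|$ in place of $|\A|/2$. When the stability bound grows with the learning rate, their regret bound also acquires an additive term. Neu et al.\ \cite{neu} combine inverse-probability weights with convex duality, and obtain $2|\A|$ for binary losses and a variant of the ratio.

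Our argument differs from these in centering each observation at its posterior mean and then conditioning on the sampled action. The weights become constants, so Hoeffding's lemma applies however large they are. This recovers the exact constants without any analysis of stability.

The individual tools are old. Apart from centering, the estimates are those of adversarial bandit algorithms \cite{auer,dani,audibert}. Subtracting a prediction before weighting is familiar from doubly robust estimation \cite{dudik}, and a shift by $1/2$ is used in \cite{zl}. Inequality \eqref{eq:bias} below is a conditional form of a selection-bias bound of Russo and Zou \cite[Proposition A.1]{rz}, and we prove it by the change of measure behind the Donsker--Varadhan inequality. The comparison of IDS with Thompson sampling, and the expression for the regret of the latter, come from \cite{ids,ts}.

\section{Problem formulation}

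We work in the model of \cite{ids}. The action set $\A$ is finite. Given a random parameter $\theta$, the outcome vectors $Y_t=(Y_{t,a})_{a\in\A}$, $t=1,2,\ldots$, are independent and identically distributed. Action $a$ earns the integrable reward $R_{t,a}=R(Y_{t,a})$, where $R$ is a known function. The optimal action $A^*$ is a function of $\theta$ that maximizes $\E[R_{1,a}\mid\theta]$ over $a$.

The history $\hist$ lists the pairs $(A_s,Y_{s,A_s})$ for $s<t$. We write $\Prob_t$ and $\E_t$ for conditioning on it. A policy $\pi$ maps $\hist$ to a distribution $\pi_t$ on $\A$, from which $A_t$ is drawn using fresh randomness. Thus $A_t$ is independent of $(\theta,Y_t)$ under $\Prob_t$, and $\E_t[R_{t,a}\mid\theta]=\E[R_{1,a}\mid\theta]$. The regret is
\[
\Reg(T,\pi)=\sum_{t=1}^T\,(R_{t,A^*}-R_{t,A_t}).
\]

\paragraph{Further notation.}
Logarithms are natural. Let $\alpha_t(a)=\Prob_t(A^*=a)$, and let $H(\alpha_1)=-\E\log\alpha_1(A^*)$ be the prior entropy of $A^*$. The expected regret and the information gain of action $a$ are
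\[
\Delta_t(a)=\E_t[R_{t,A^*}-R_{t,a}]\ge0,\qquad g_t(a)=I_t(A^*;Y_{t,a}).
\]
Here $I_t$ is the Kullback--Leibler divergence of the joint law from the product of the marginals, all under $\Prob_t$. For a distribution $\nu$ on $\A$, let $\Delta_t(\nu)$ and $g_t(\nu)$ be the corresponding averages. The information ratio and IDS are defined by
\[
\Psi_t(\nu)=\frac{\Delta_t(\nu)^2}{g_t(\nu)},\qquad
\pi_t^{\IDS}\in\arg\min_\nu\Psi_t(\nu),
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$. Thompson sampling is the choice $\nu=\alpha_t$.

\section{Regret bounds}

The propositions and the corollary in this section are numbered as in \cite{ids}. We use two standard facts, each proved in a few lines in Appendix \ref{app:facts}.

\begin{fact}[Bayes' rule]\label{fact:bayes}
If $A_t$ is drawn from $\nu$, then
$\displaystyle g_t(\nu)=\E_t\log\frac{\alpha_{t+1}(A^*)}{\alpha_t(A^*)}$.
\end{fact}

\begin{fact}[Hoeffding's lemma \cite{hoeffding}]\label{fact:hoeffding}
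If $V$ has mean zero and lies in an interval of length one, then $\E e^{\eta V}\le e^{\eta^2/8}$ for all $\eta\in\mathbb{R}$.
\end{fact}

\subsection{General bound}

By Fact \ref{fact:bayes}, information gains telescope, so their expected total is at most $H(\alpha_1)$. This gives the first part of the theorem, which is proved in Appendix \ref{app:general}.

\begin{prop}\label{prop:general}
Let $\pi$ be any policy and let $\overline{\Psi}_T(\pi)=T^{-1}\sum_{t=1}^T\E[\Psi_t(\pi_t)]$. Then
\[
\E[\Reg(T,\pi)]\le\sqrt{\overline{\Psi}_T(\pi)\,H(\alpha_1)\,T},
\]
where the right side is read as $\infty$ if $\overline{\Psi}_T(\pi)=\infty$.
\end{prop}

\begin{cor}\label{cor:general}
If $\Psi_t(\pi_t)\le\lambda$ almost surely for all $t\le T$, where $\lambda$ is a constant, then $\E[\Reg(T,\pi)]\le\sqrt{\lambda H(\alpha_1)T}$.
\end{cor}

\subsection{Specialized bounds on the minimal information ratio}

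The second part of the theorem is stated in \cite{ids} under the following assumption, which we make from now on.

\begin{assumption}\label{as:bounded}
The values of $R$ lie in an interval of length one.
\end{assumption}

Fix a period $t$ and a history. In the lemma and in all proofs below we drop the index $t$, so that $\E$ and $\Prob$ refer to the posterior, and we write $\alpha'$ for $\alpha_{t+1}$. Let $S$ be the support of $\alpha$, and let
\[
\xi_a=R_a-\E R_a
\]
be the centered reward. Even given the sampled action $A$, each $\xi_a$ has mean zero and lies in an interval of length one.

\begin{lemma}\label{lem:main}
Draw $A$ from $\nu$. For each $b\in S$, let $U_b$ be a function of the observation $(A,Y_A)$. Suppose that, given $A$, it is a finite sum $\sum_i c_iV_i$ with constant weights $c_i$, where the $V_i$ are independent, have mean zero, and each lie in an interval of length one. Let $s_b=\sum_i c_i^2$, which is a function of $A$. Then
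\begin{equation}\label{eq:bias}
(\E U_{A^*})^2\le\tfrac12\,\E[s_{A^*}]\,g(\nu).
\end{equation}
If, in addition, $\nu=\alpha$ and the estimates are \emph{unbiased}, meaning that $\E[U_b\mid\theta]=\E[\xi_b\mid\theta]$ for all $b\in S$, then
\begin{equation}\label{eq:ratio}
\Psi(\pi^{\IDS})\le\Psi(\alpha)\le\tfrac12\,\E s_{A^*}.
\end{equation}
\end{lemma}

\begin{proof}
For $\eta\in\mathbb{R}$, let $N_b=\exp(\eta U_b-\eta^2s_b/8)$. Conditioning on $A$ and applying Fact \ref{fact:hoeffding} to each $V_i$ gives $\E N_b\le1$. Given the observation, the $N_b$ are known and $A^*$ has law $\alpha'$. Hence
\[
\E\left[\frac{\alpha(A^*)}{\alpha'(A^*)}\,N_{A^*}\right]
=\E\sum_{b\in S:\ \alpha'(b)>0}\alpha(b)N_b\le1 .
\]
By Jensen's inequality, the logarithm of the variable in brackets has mean at most zero. By Fact \ref{fact:bayes}, this says
\[
\eta\,\E U_{A^*}-\frac{\eta^2}{8}\,\E s_{A^*}-g(\nu)\le0 .
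\]
Since this holds for all real $\eta$, the discriminant is nonpositive, which is \eqref{eq:bias}.

If the estimates are unbiased then, because $A^*$ is a function of $\theta$,
\[
\E U_{A^*}=\E\xi_{A^*}=\E R_{A^*}-\sum_b\alpha(b)\,\E R_b=\Delta(\alpha).
\]
Now \eqref{eq:ratio} follows from \eqref{eq:bias} and the definition of IDS.
\end{proof}

It remains to name an unbiased estimate in each model. In the next four proofs $\nu=\alpha$, so $A$ and $A^*$ are independent and have the same law. Each proposition holds almost surely, for every $t$.

\subsubsection{Worst case bound}

\begin{prop}\label{prop:worst}
$\Psi_t(\pi_t^{\IDS})\le|\A|/2$.
\end{prop}

\begin{proof}
Take $U_b=\one\{A=b\}\,\xi_A/\alpha(b)$. Its average over $A$ is $\xi_b$, so it is unbiased. Here $s_b=\one\{A=b\}/\alpha(b)^2$ and $\Prob(A=A^*=b)=\alpha(b)^2$. Thus $\E s_{A^*}=|S|\le|\A|$.
\end{proof}

\subsubsection{Full information}

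\begin{prop}\label{prop:full}
If there are random variables $Z_t$ with $Y_{t,a}=(a,Z_t)$ for all $a$, then $\Psi_t(\pi_t^{\IDS})\le1/2$.
\end{prop}

\begin{proof}
The observation determines every reward, so take $U_b=\xi_b$, with $s_b=1$.
\end{proof}

\subsubsection{Linear optimization under bandit feedback}

\begin{prop}\label{prop:linear}
If $\A\subset\mathbb{R}^d$, $\theta\in\mathbb{R}^d$, and $\E[R_{t,a}\mid\theta]=a^\top\theta$ for all $a$, then $\Psi_t(\pi_t^{\IDS})\le d/2$.
\end{prop}

\begin{proof}
Let $\Sigma=\E[AA^\top]$ have pseudo-inverse $\Sigma^+$, so that $\Sigma^+\Sigma$ is the orthogonal projection onto the span of $S$. Take $U_b=(b^\top\Sigma^+A)\,\xi_A$. For $b\in S$,
\[
\E[(b^\top\Sigma^+A)R_A\mid\theta]=b^\top\Sigma^+\Sigma\,\theta=b^\top\theta=\E[R_b\mid\theta].
\]
Subtracting the mean from each side shows that $U_b$ is unbiased. By independence,
\[
\E s_{A^*}=\E\big[(A^{*\top}\Sigma^+A)^2\big]
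=\operatorname{Trace}(\Sigma^+\Sigma\,\Sigma^+\Sigma)
=\dim\operatorname{span}S\le d.\qedhere
\]
\end{proof}

\subsubsection{Combinatorial action sets and semi-bandit feedback}

\begin{prop}\label{prop:semi}
Let each action be a subset of $\{1,\ldots,d\}$ of size at most $m$, with
\[
Y_{t,a}=(X_{t,i}:i\in a),\qquad R_{t,a}=\frac1m\sum_{i\in a}X_{t,i}.
\]
If $X_{t,1},\ldots,X_{t,d}$ lie in $[-\frac12,\frac12]$ and are independent given $\hist$, then $\Psi_t(\pi_t^{\IDS})\le d/(2m^2)$.
\end{prop}

\begin{proof}
Let $p_i=\Prob(i\in A)$, which is positive when $i\in b\in S$. Take
\[
U_b=\sum_{i\in A\cap b}\frac{X_i-\E X_i}{m\,p_i},\qquad
s_b=\sum_{i\in A\cap b}\frac{1}{m^2p_i^2}.
\]
The average of $U_b$ over $A$ is $\xi_b$, so it is unbiased. Since $\Prob(i\in A\cap A^*)=p_i^2$, each item contributes at most $1/m^2$ to $\E s_{A^*}$.
\end{proof}

Substituting Propositions \ref{prop:worst}--\ref{prop:semi} into Corollary \ref{cor:general} gives the four regret bounds displayed in the introduction. This completes the proof of the theorem.

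\section{Conclusion}

The four bounds on the information ratio of IDS are instances of a single inequality, and the feedback model enters only through the weights of an unbiased estimate. Like the original proof, ours compares IDS with Thompson sampling, so it does not explain the examples in \cite{ids} where IDS does far better. Inequality \eqref{eq:bias} holds for every sampling distribution, and other choices of $\nu$ may be useful in those examples.

\section{Extensions}

We record two further uses of Lemma \ref{lem:main}. Neither is needed for the theorem. Both start from the estimates in Propositions \ref{prop:worst} and \ref{prop:linear}, which have the form $U_b=w(A,b)\,\xi_A$. We write $W=w(A,A^*)$, so that $\Delta(\alpha)=\E[W\xi_A]$.

\subsection{Variance-based IDS}

Russo and Van Roy also study the policy that replaces $g_t(a)$ with $v_t(a)=\mathrm{Var}_t(\E_t[R_{t,a}\mid A^*])$. The next result is their Proposition 7.

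\begin{prop}
If $\pi_t$ minimizes $\Delta_t(\nu)^2/v_t(\nu)$, then $\Psi_t(\pi_t)\le|\A|/2$. In the linear model, $\Psi_t(\pi_t)\le d/2$.
\end{prop}

\begin{proof}
Apply \eqref{eq:bias} with $\nu$ concentrated on $a$ and $U_b=\E[\xi_a\mid A^*=b]\,\xi_a$. Both $\E U_{A^*}$ and $\E s_{A^*}$ equal $v(a)$, so $2v(a)\le g(a)$. With $A$ drawn from $\alpha$, the Cauchy--Schwarz inequality gives
\[
\Delta(\alpha)^2=\big(\E\big[W\,\E[\xi_A\mid A,A^*]\big]\big)^2\le\E[W^2]\,v(\alpha).
\]
Hence $\Psi(\pi)\le\Delta(\pi)^2/(2v(\pi))\le\E[W^2]/2$. We have already shown that $\E[W^2]$ is at most $|\A|$ for the first estimate and at most $d$ for the second.
\end{proof}

\subsection{The exact worst case constant}

\begin{prop}
If $|\A|=K\ge2$, then $\Psi_t(\pi_t^{\IDS})\le(K-1)/2$. No smaller constant is valid for all problems.
\end{prop}

\begin{proof}
In Proposition \ref{prop:worst}, $\E W=1$ and $\E W^2=|S|$. Replace $w$ with $w-1$. Since $\E\xi_A=0$, we still have $\E U_{A^*}=\Delta(\alpha)$, while $\E s_{A^*}$ becomes $|S|-1$. The bound follows from \eqref{eq:bias}.

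For sharpness we use the standard hard instance, for which Devraj et al.\ \cite{devraj} proved a lower bound of $K/20$. Let $\theta$ be uniform on $\A$, and let $Y_a=R_a$ be Bernoulli with mean $\frac12+\varepsilon(\one\{a=\theta\}-1/K)$. The divergence of Bernoulli$(\frac12+\delta)$ from Bernoulli$(\frac12)$ is $2\delta^2+O(\delta^4)$. So in the first period every action has
\[
\Delta(a)=\varepsilon\,\frac{K-1}{K},\qquad
g(a)=2\varepsilon^2\,\frac{K-1}{K^2}+O(\varepsilon^4).
\]
All sampling distributions therefore have the same ratio, and it tends to $(K-1)/2$ as $\varepsilon\downarrow0$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:general}}\label{app:general}

This is the argument of \cite{ids}, written with log-posteriors in place of entropies. A similar telescoping appears in \cite{neu}. Here $\E$ is again the unconditional expectation. By Fact \ref{fact:bayes},
\[
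\E\sum_{t=1}^Tg_t(\pi_t)=\E\log\frac{\alpha_{T+1}(A^*)}{\alpha_1(A^*)}\le H(\alpha_1).
\]
We may assume that $\overline{\Psi}_T(\pi)$ is finite. Then $\Delta_t(\pi_t)=\sqrt{\Psi_t(\pi_t)g_t(\pi_t)}$ almost surely, and the Cauchy--Schwarz inequality gives
\[
\E[\Reg(T,\pi)]=\E\sum_{t=1}^T\Delta_t(\pi_t)
\le\sqrt{\E\sum_{t=1}^T\Psi_t(\pi_t)}\ \sqrt{\E\sum_{t=1}^Tg_t(\pi_t)}
\le\sqrt{T\,\overline{\Psi}_T(\pi)\,H(\alpha_1)}.
\]

\section{Proofs of Facts \ref{fact:bayes} and \ref{fact:hoeffding}}\label{app:facts}

\begin{proof}[Proof of Fact \ref{fact:bayes}]
Under $\Prob_t$, the law of $(A^*,Y_{t,a})$ has density
\[
(b,y)\mapsto\Prob_t(A^*=b\mid Y_{t,a}=y)/\alpha_t(b)
\]
with respect to the product of its marginals. By definition, $g_t(a)$ is the expected logarithm of this density at $(A^*,Y_{t,a})$. Since $A_t$ is independent of $(A^*,Y_t)$, the numerator there equals $\alpha_{t+1}(A^*)$ on the event $A_t=a$, and conditioning on this event does not change the expectation. Average over $a$. The logarithms are integrable because $0\le-\E\log\alpha_s(A^*)=\E H(\alpha_s)\le\log|\A|$ for every $s$.
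\end{proof}

\begin{proof}[Proof of Fact \ref{fact:hoeffding}]
The function $\psi(\eta)=\log\E e^{\eta V}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $V$ under the law reweighted by $e^{\eta V-\psi(\eta)}$. This is at most $1/4$, because $V$ stays within $1/2$ of the midpoint of its interval. Integrating twice gives $\psi(\eta)\le\eta^2/8$.
\end{proof}

\end{document}
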